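# A critical input amplitude for high-dimensional dynamics in dissipative low-rank tanh networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wan and Rosenbaum showed that a strongly low-rank network has high-dimensional responses to high-dimensional input when the row and column spaces of its low-rank part are aligned. Their argument concerns linearized dynamics. We ask how large the input can be before the conclusion fails. We study the quasi-steady response of tanh networks to independent, centered Gaussian inputs with standard deviation $a$. The low-rank part may be arbitrarily strong, but is dissipative, with a skew part controlled by its symmetric part. The remaining connectivity is bounded and has symmetric part at most $1-\kappa$. Over this class, the critical amplitude is exactly $\sqrt{2\kappa}$. Below it, every principal component has variance bounded independently of network size, rank and coupling strength. Above it, the largest variance at size $N$ and rank $r$ is at most $r^{(a^2-2\kappa)/(a^2+2\kappa)}$, up to a constant and a power of $\log N$. Symmetric networks attain this exponent with a single dominant component. At bounded rank there is no transition.

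## I. Introduction

Many measured networks have a few dominant singular values [1], and low-rank connectivity is a standard model of recurrent neural circuits [2,3]. When does such structure make a network's response to high-dimensional input low-dimensional?

Wan and Rosenbaum [4] addressed this question near a stable equilibrium. Write the strong low-rank part of the connectivity as $W_0=U\Sigma V^T$. Their alignment criterion says that the response is high-dimensional if $P=V^TU$ has no small singular value. It applies in particular to EP matrices, whose row and column spaces coincide. They illustrate the criterion with the model
$$\tau\,\frac{dz}{dt}=-z+W\tanh z+x,\qquad W=W_0+W_1, \tag{1}$$
but derive it for the linearization, and they leave the nonlinear problem open. Theories of covariance in nonlinear networks have so far concentrated on random connectivity [5–7].

The difficulty is saturation. At any fixed input amplitude, a large network can contain units whose slopes are close to zero. The effective connectivity then changes with the input, and it need not be aligned even if $W_0$ is symmetric.

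We determine how far the criterion extends for dissipative $W_0$, a subclass of the EP matrices, under slow Gaussian input. The answer is simplest when $W$ is symmetric and negative semidefinite. If each input has standard deviation $a<\sqrt2$, the variance in every direction is bounded by a constant depending only on $a$. If $a>\sqrt2$, some networks of rank $r$ have one principal component with variance $r^{(a^2-2)/(a^2+2)}$, up to logarithmic factors. No larger exponent is possible. These examples need the rank to grow, but it can grow arbitrarily slowly with $N$.

We begin with two examples and then state the general results. Appendix A discusses earlier work, and Appendices B–F contain the proofs.

Throughout, $z=z(x)$ is the steady state of Eq. (1), $y=\tanh z$, and $x\sim\mathcal N(0,a^2I_N)$. The eigenvalues of $\operatorname{Cov}z$ are $\lambda_1\ge\lambda_2\ge\cdots$. Following [4], a sequence of networks has *low-dimensional dynamics* if $\lambda_{k+1}/\lambda_k\to0$ for some fixed $k$. Otherwise it has *high-dimensional dynamics*.

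## II. Low-dimensional dynamics in an almost aligned rank-one network

Partial alignment suffices in the linear theory. It does not suffice at any fixed amplitude $a>0$.

Fix $0<p<1$ and an integer $k$ with $(1-p^2)k>4p^2$. Take $W_1=0$ and
$$W_0=-\sigma\,\mathbf e_1v^T,\qquad v=p\,\mathbf e_1+\sqrt{(1-p^2)/k}\;(\mathbf e_2+\dots+\mathbf e_{k+1}).$$
The singular value of $P$ is $p$, which can be arbitrarily close to one. In the steady state, $z_j=x_j$ for $j\ge2$, and
$$z_1-x_1=-\sigma\Big(p\tanh z_1+\sqrt{(1-p^2)/k}\sum_{j=2}^{k+1}\tanh x_j\Big).$$
The second term in parentheses exceeds $2p$ with a positive probability that does not depend on $\sigma$. On that event, $|z_1-x_1|\ge\sigma p$. Thus $\lambda_1$ grows like $\sigma^2$, while $\lambda_2\le a^2$ by interlacing.

We therefore restrict attention to fully aligned networks.

## III. Amplification in a symmetric network of saturating pairs

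Consider $n$ motifs and one shared unit, labeled $0$. Motif $k$ consists of a pair $(k,\pm)$ and $d$ auxiliary units $(k,j)$. Given $\alpha,\gamma>0$, let $F$ be the subspace of rate vectors of the form
$$y_{k,\pm}=u_k\pm h,\qquad y_{k,j}=\alpha u_k,\qquad y_0=\gamma h, \tag{2}$$
where $u_1,\dots,u_n,h$ are free. Let $\Pi$ be the orthogonal projector onto $F^\perp$, and set $W=-\sigma\Pi$. This matrix is symmetric, with $P=-I$. Its linearization at zero amplifies no direction.

The nonlinear response can be understood informally as follows. For large $\sigma$, feedback confines $y$ to $F$. With suitable $d$ and $\alpha$, the input drives both members of a pair to $|z|\approx T$ with probability roughly $e^{-4T/a^2}$. Their slopes are then of order $e^{-2T}$, so $z_{k,+}-z_{k,-}$ responds to $h$ with gain of order $e^{2T}$.

These events contribute $e^{(2-4/a^2)T}$ to the average gain, which is large when $a>\sqrt2$. Since all motifs share $h$, their responses add coherently. Appendix F gives the proof.

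## IV. General conditions for high-dimensional dynamics at finite amplitude

Fix $0<\kappa\le1$ and $b\ge1$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $a,\kappa,b$.

### A. Assumption 1: The low-rank part is dissipative.

We assume that $W_0=-A+\Omega$. Here $A$ is symmetric and positive semidefinite, with rank at most $r$, where $1\le r\le N$. The matrix $\Omega$ is antisymmetric and satisfies
$$|u\cdot\Omega v|\le b\,(u\cdot Au)^{1/2}(v\cdot Av)^{1/2}\quad\text{for all }u,v.$$
The matrices $A$, $W_0$ and $W_0^T$ then have the same kernel, so $W_0$ is EP. We do not restrict $\|A\|$ or the shape of its eigenvectors.

Every symmetric negative semidefinite matrix qualifies. So does $\sigma UBU^T$ for a fixed, possibly non-normal $B$ with $B+B^T$ negative definite, and $b$ does not depend on $\sigma$.

### B. Assumption 2: The remaining connectivity is bounded and stable.

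We assume that $\|W_1\|\le b$ and $v\cdot W_1v\le(1-\kappa)\|v\|^2$ for all $v$. Independence from $W_0$ is not required.

The random part used in [4] is $W_1=\rho Z/\sqrt N$, where $Z$ has independent standard Gaussian entries. Its norm tends to $2\rho$, and the top eigenvalue of its symmetric part tends to $\sqrt2\rho$. For $\rho<1/\sqrt2$, it therefore satisfies the assumption with probability tending to one, with $b=2$ and any $\kappa<1-\sqrt2\rho$.

### C. Assumption 3: The input is slow, centered and Gaussian.

Under Assumptions 1 and 2, each constant input has a unique, globally attracting steady state (Appendix B). As in [4], we model slow input by its quasi-steady response. All claims concern the covariance of $z(x)$ for $x\sim\mathcal N(0,a^2I)$, with $W$ held fixed.

### D. The critical amplitude and the exponent above it

Define
$$a_c=\sqrt{2\kappa},\qquad \theta=\frac{a^2-2\kappa}{a^2+2\kappa}.$$

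**Claim 1.** *Under Assumptions 1–3, with $N\ge3$:*

*(a) If $a<a_c$, then $\lambda_1\le C$.*

*(b) If $a\ge a_c$, then $\lambda_1\le Cr^\theta(\log N)^C$.*

*(c) For every $a>0$, $\lambda_1\le Cr\exp(C\sqrt{\log r})$.*

*Moreover, $\sum_k\lambda_k\ge a^2(N-r)/(1+b)^2$.*

Suppose that $r\le N/2$, and that either $a<a_c$ or $r$ is bounded. Then $\lambda_1$ is bounded and the total variance is of order $N$. A positive fraction of the principal components must have variance comparable to $\lambda_1$, so the dynamics are high-dimensional. For the value $\rho=0.5$ used in [4], part (a) covers $a\le0.76$.

Neither the threshold nor the exponent can be improved.

**Claim 2.** *Let $a>a_c$, $r\ge C$ and $N\ge2r$. There is an orthogonal projector $\Pi$ of rank at most $r$ with the following property. For all sufficiently large $\sigma$, the symmetric network $W_0=-\sigma\Pi$, $W_1=(1-\kappa)I$ satisfies, under Assumption 3,*
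$$\lambda_1\ge\frac{c\,r^\theta}{(\log r)^3},\qquad \lambda_2\le C(\log r)^2 .$$

These networks have low-dimensional dynamics whenever $r\to\infty$. The amplification also survives the addition of random connectivity.

**Claim 3.** *Let $a>\sqrt2$ and $0<\rho<1/\sqrt2$. Fix a large $r$, take $\Pi$ from Claim 2 with $\kappa=1$, and fix a sufficiently large $\sigma$. Under Assumption 3, with probability tending to one as $N\to\infty$, the network $W=-\sigma\Pi+\rho Z/\sqrt N$ satisfies*
$$\lambda_1\ge c\,r^{(a^2-2)/(a^2+2)}/(\log r)^3,$$
*where $c$ depends only on $a$.*

The proof of Claim 1 explains why pairs set the threshold. A unit at depth $|z_i|\approx T$ has inverse slope of order $e^{2T}$, and reaches that depth with probability at most $Ce^{-2\kappa T/a^2}$. Counting each such unit separately would prove boundedness only for $a^2<\kappa$.

However, feedback ties the response of an isolated saturated unit to that of unsaturated units. We use this to move a linear readout away from saturated units. The remaining cost is quadratic in the saturation probability, which gives the threshold $a^2=2\kappa$. The saturation events can be strongly dependent, so we first cover them by independent events.

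## V. Discussion

For dissipative tanh networks under slow Gaussian input, the alignment criterion holds well beyond linearization. It holds at every amplitude when the rank is bounded, and uniformly over ranks $r\le N/2$ when $a<a_c$. Above $a_c$, saturation can produce a dominant principal component in a symmetric network.

This dominance refers to the spectral gap used in [4]. By Claim 1, the leading component still carries a vanishing fraction of the total variance when $r\le N/2$.

The threshold is a worst-case statement over Assumptions 1 and 2. If $W_1$ is restricted to the Gaussian ensemble, we only place it between $(2-2\sqrt2\rho)^{1/2}$ and $\sqrt2$. At $a=a_c$, we prove a polylogarithmic bound but do not decide boundedness. We do not treat fast or biased inputs. Nor do we treat EP matrices that are not dissipative, such as those with strong excitatory-to-excitatory coupling.

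## Appendix A: Comparison to previous work

The closest work is [4], together with the study of noise-driven linear low-rank networks in [8]. The nonlinear results of [1] concern networks without external drive. Those of [3] concern input aligned with the low-rank structure. References [5–7] describe covariances in nonlinear random networks at large $N$. We know of no earlier bound for Eq. (1) that is uniform in the rank, strength and singular vectors of $W_0$.

For $W=-\sigma\Pi$ and $\sigma\to\infty$, $z$ is the residual of a regression with $\log\cosh$ loss. Such estimators have an asymptotic theory for random designs [9]. Here the design is arbitrary, and we bound the variance in its worst direction.

Several tools are borrowed. The stability argument is classical [10]. Moving a readout between units is modeled on Thomson's principle for electrical networks [11]. Lemma 2 is a weighted coupling form of the spread lemma [12], and its proof adapts the posterior-resampling argument of Mossel, Niles-Weed, Sun and Zadik [13]. Pham [14] proved the same exponential trade-off for selector processes. We prove the coupling form directly because we need to control expectations.

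We use three standard facts about $x\sim\mathcal N(0,a^2I)$ [15,16].

- **Poincaré inequality.** For Lipschitz $f$, $\operatorname{Var}f\le a^2\,\mathbb E\|\nabla f\|^2$.
- **Concentration.** For $\ell$-Lipschitz $f$, $\mathbb P(|f-\mathbb Ef|\ge t)\le2e^{-t^2/(2a^2\ell^2)}$. For a set $G$, $\mathbb P(\operatorname{dist}(x,G)>t)\le e^{-t^2/(4a^2)}/\mathbb P(G)$.
- **Talagrand's transport inequality.** The law of $x$ conditioned on $G$ can be coupled to an unconditioned $x'$ so that $\mathbb E\|x-x'\|^2\le2a^2\log(1/\mathbb P(G))$.

## Appendix B: Steady states and the probability of saturation

Set
$$\beta=\kappa/a^2,\qquad H=I+A,\qquad Q=H^{-1},\qquad \|v\|_H^2=v\cdot Hv,\qquad R_i=\cosh^2z_i .$$
Thus $a<a_c$ means $\beta>1/2$, and $\theta=(1-2\beta)/(1+2\beta)$.

A steady state exists by Brouwer's theorem. Let $\Delta$ denote the difference between two steady states, or between their inputs. Multiplying $\Delta z=W\Delta y+\Delta x$ by $\Delta y$ gives
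$$\sum_i\Delta y_i(\Delta z_i-\Delta y_i)+\kappa\|\Delta y\|^2+\Delta y\cdot A\Delta y\le\Delta y\cdot\Delta x .$$
Every term on the left is nonnegative. Hence $\|\Delta y\|\le\|\Delta x\|/\kappa$, and
$$\sum_i\Delta y_i(\Delta z_i-\Delta y_i)\le\frac{\|\Delta x\|^2}{4\kappa}, \tag{3}$$
$$\|\Delta y\|_H^2\le\Delta y\cdot\Delta z+\Delta y\cdot A\Delta y\le\frac{\|\Delta x\|^2}{\kappa^2}. \tag{4}$$
Since $|v\cdot Wu|\le(1+2b)\|v\|_H\|u\|_H$, we also have
$$|v\cdot\Delta z|\le C\|v\|_H\|\Delta x\|\quad\text{for all }v. \tag{5}$$

It follows that $z(x)$ is unique, odd and Lipschitz. For a constant input with steady state $z^*$, consider the function $\sum_i\int_{z_i^*}^{z_i}(\tanh s-y_i^*)\,ds$. It is radially unbounded, and along Eq. (1) it decreases at rate at least $(\kappa/\tau)(y-y^*)\cdot(z-z^*)$. This proves global attraction.

From $\cosh(t+u)\le e^{|u|}\cosh t$ we get $|\tanh s-\tanh t|\ge e^{-2}\min(|s-t|,1)/\cosh^2t$. Therefore
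$$(s-t)^2\le e^2(1+|s-t|)\cosh^2t\;(s-t)(\tanh s-\tanh t). \tag{6}$$

**Lemma 1.** *There is $C_0=C_0(a,\kappa)$ such that, for every set $S$ of units and all $t_i\ge0$,*
$$\mathbb P(|z_i|\ge t_i\text{ for all }i\in S)\le\prod_{i\in S}C_0e^{-2\beta t_i}. \tag{7}$$
*In addition,*
$$\mathbb P(|z_i|\ge1)\le2\exp\!\big(-\kappa^2/(4a^2Q_{ii})\big). \tag{8}$$

*Proof.* Fix signs $s_i$ and let $G=\{s_iz_i\ge t_i\text{ for all }i\in S\}$. We may assume $\mathbb P(G)>0$. Use the transport coupling and write $D_i=\Delta y_i(\Delta z_i-\Delta y_i)\ge0$. By Eq. (3),
$$\mathbb P(G)\le\exp\Big(-2\beta\sum_{i\in S}\mathbb ED_i\Big). \tag{9}$$

We bound $D_i$ from below for $s_i=1$, the other sign being symmetric. Write $t=t_i$. With probability at least $1/2$ we have $z_i'\le0$, and then $D_i\ge\tanh t\,(t-\tanh t)\ge t-2$. Equation (9) with $S=\{i\}$ therefore gives an exponential tail, so $\mathbb E|z_i|\le C$.

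Next, considering $z_i'\le t$ and $z_i'>t$ separately gives
$$\Delta y_i\Delta z_i\ge t(\tanh t-y_i')-2|z_i'|.$$
Thus $D_i\ge t-ty_i'-2|z_i'|-5$. Oddness gives $\mathbb Ey_i'=0$, so $\mathbb ED_i\ge t-C$. Insert this in Eq. (9) and sum over the $2^{|S|}$ choices of signs to obtain Eq. (7).

By Eq. (4), $|\Delta y_i|\le\sqrt{Q_{ii}}\,\|\Delta y\|_H\le\sqrt{Q_{ii}}\,\|\Delta x\|/\kappa$. Concentration and $\tanh^21>1/2$ give Eq. (8). ∎

## Appendix C: Covering dependent events by independent ones

Let $X$ be a finite set with numbers $0<p_\omega\le1/16$, and write $p^S=\prod_{\omega\in S}p_\omega$. A random subset $J\subseteq X$ is *spread* if $\mathbb P(S\subseteq J)\le p^S$ for all $S\subseteq X$.

**Lemma 2.** *Let $J$ be spread. Fix weights $c_\omega\ge0$ and integers $s_\omega\ge1$. Then $J$ can be coupled to a set $Y$ that contains each $\omega$ independently with probability $1-(1-16p_\omega)^{s_\omega}$, so that for every integer $s\ge1$,*
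$$\sum_{\omega:\,s_\omega\ge s}c_\omega\,\mathbb P(\omega\in J\setminus Y)\le16\cdot2^{-s}\sum_\omega c_\omega p_\omega .$$

*Proof.* **One round.** Let $U$ be spread, with law $\mu$. Partition $X=X_0\cup X_1$, and use subscripts for intersections with these parts. Put $m=\sum_{\omega\in X_0}p_\omega$. Independently of $U$, sample $Y'\subseteq X_1$ with independent inclusion probabilities $q_\omega=16p_\omega$. Call its law $\nu$.

Observe $O=(U_0,U_1\cup Y')$ and draw a fresh $U'$ from the conditional law of $U$ given $O$. Then $U'\sim\mu$ and $U'\setminus Y'\subseteq U\cap U'$. We show that
$$\mathbb E|U'\setminus Y'|\le\tfrac14\,\mathbb E|U|+2m. \tag{10}$$

The probability of observing $(S,B)$ is $\nu(B)\mathcal Z(S,B)$, where
$$\mathcal Z(S,B)=\sum_{G:\,G_0=S,\ G_1\subseteq B}\mu(G)/q^{G_1}.$$
The summands are proportional to the posterior probabilities. Let $\widetilde{\mathcal Z}$ be this sum at $O$ with an extra factor $16^{|G_1\cap U_1|}$. Then
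$$\mathbb E\big[16^{|U_1\cap U_1'|}\,\big|\,U,O\big]=\widetilde{\mathcal Z}/\mathcal Z(O).$$
Average over $Y'$, group the terms by $G_1\cap U_1$, and use the spread property. This gives
$$\mathbb E[\widetilde{\mathcal Z}\mid U]=\sum_{G:\,G_0=U_0}\mu(G)/p^{G_1\cap U_1}\le p^{U_0}2^{|U_1|}.$$
Also, $\mathbb E[p^{U_0}/\mathcal Z(O)]\le\sum_{S,B}p^S\nu(B)\le e^m$. Jensen's inequality now yields
$$(\log16)\,\mathbb E|U_1\cap U_1'|\le\mathbb E\log\frac{\widetilde{\mathcal Z}}{p^{U_0}}+\mathbb E\log\frac{p^{U_0}}{\mathcal Z(O)}\le(\log2)\,\mathbb E|U|+m.$$
Together with $\mathbb E|U_0|\le m$, this proves Eq. (10).

**Iteration.** Order $X$ by decreasing weight, and let $t(\omega)=\sum_{\omega'\le\omega}p_{\omega'}$. Choose an integer $k_1$ with $2^{k_1}\ge\sum_\omega p_\omega$. Run rounds $k=k_1-1,k_1-2,\dots$, using $X_0=\{\omega:t(\omega)\le2^k\}$ in round $k$.

In each round, condition on the previously sampled sets and let $U$ be the part of $J$ that they do not cover. Sample a fresh $Y'$. Then resample all of $J$ given the previous sets and $O$. This preserves the joint law of $J$ and the previous sets, so estimates from earlier rounds remain valid.

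The new uncovered set is contained in the old one, which is conditionally independent of $Y'$. It is therefore spread conditionally on all sets sampled so far. By Eq. (10) and induction, its expected size after round $k$ is at most $4\cdot2^k$.

Say that $\omega$ has class $l$ if $2^l<t(\omega)\le2^{l+1}$. Such an element can first be sampled in round $l$. Put it in $Y$ if it is sampled in one of the rounds $l,l-1,\dots,l-s_\omega+1$. Only finitely many rounds are needed, and $Y$ has the stated law.

An element of $J\setminus Y$ with class $l$ and $s_\omega\ge s$ is uncovered after round $l-s+1$. The expected number of such elements is thus at most $2^{l-s+3}$.

Finally, define a decreasing function by $c(u)=c_\omega$ on $(t(\omega)-p_\omega,t(\omega)]$. Every weight in class $l$ is at most $2^{1-l}\int_{2^{l-1}}^{2^l}c(u)\,du$. Summing over $l$ and using $\int c=\sum_\omega c_\omega p_\omega$ proves the lemma. ∎

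## Appendix D: Moving a readout away from a random set

Write $1_Yv$ for the restriction of $v$ to $Y$. Note that $\|v\|\le\|v\|_H$ and $\sum_jQ_{ji}^2\le Q_{ii}=\|Q\mathbf e_i\|_H^2$.

**Lemma 3.** *There is an absolute constant $C_1\ge2$ with the following property. Let $0<q\le1$ and $\mathcal I=\{i:Q_{ii}\ge q\}$. Let $Y$ contain each element of $\mathcal I$ independently with probability $\pi$, and suppose that $\varepsilon=C_1\pi/q^2\le1$. Then there is a random matrix $\Phi$, defined jointly with $Y$, such that for every fixed $v$,*
$$\mathbb E\|\Phi v-v\|_H^2\le\varepsilon\|v\|^2,\qquad \mathbb E\|1_Y\Phi v\|^2\le\varepsilon^2\|v\|^2. \tag{11}$$
*Either of the following choices is possible.*

*(i) $\Phi v=v-\sum_{i\in\mathcal I}\xi_iv_i\,Q\mathbf e_i/Q_{ii}$, where $\xi_i=(1_{i\in Y}-\pi)/(1-\pi)$.*

*(ii) There is a random set $B\subseteq Y$ with $\mathbb E|B|\le\varepsilon^2r$ such that $\Phi v$ vanishes on $Y\setminus B$ for every $v$.*

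*Proof.* (i) The $\xi_i$ are independent and centered, with $\mathbb E\xi_i^4\le\mathbb E\xi_i^2\le2\pi$. Hence $\mathbb E\|\Phi v-v\|_H^2\le2\pi\|v\|^2/q$. If $j\in Y$, then $\xi_j=1$, so
$$(\Phi v)_j=-\sum_{i\in\mathcal I\setminus\{j\}}\xi_iv_iQ_{ji}/Q_{ii}.$$
This sum is independent of the event $j\in Y$. It follows that $\mathbb E\|1_Y\Phi v\|^2\le2\pi^2\|v\|^2/q$.

(ii) In this part all constants are absolute. Give each unit in $\mathcal I$ an independent Poisson clock of rate $\nu=-\log(1-\pi)\le2\pi$. Let $Y$ be the set of units whose clocks ring during $[0,1]$.

We remove units one at a time. Let $Q_t$ be the inverse of the principal submatrix of $H$ on the units remaining at time $t$, padded with zeros. Then $Q_0=Q$, $0\preceq Q_t\preceq I$ and $Q_tHQ_t=Q_t$. Call a remaining unit $j\in\mathcal I$ *free* if $Q_t(j,j)\ge q/2$, and *blocked* otherwise.

Start from $f=v$. When a free unit $j$ rings, remove it and update
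$$f\leftarrow f-f_j\frac{Q_t\mathbf e_j}{Q_t(j,j)},\qquad Q_t\leftarrow Q_t-\frac{Q_t\mathbf e_j\mathbf e_j^TQ_t}{Q_t(j,j)} .$$
The second formula is the Schur complement identity. Other rings have no effect. Blocked units stay blocked, and $f$ stays zero on removed units. Let $\Phi v$ be the final $f$, let $K$ be the final blocked set, and put $B=Y\cap K$. Then $\Phi v$ vanishes on $Y\setminus B$.

Write $\delta=f-v$. Set $g_j=f_j/Q_t(j,j)$ on free units and $g_j=0$ elsewhere. Since $\|Q_tg\|_H\le\|g\|\le2\|f\|/q$,
$$\frac d{dt}\mathbb E\|\delta\|_H^2=\nu\,\mathbb E\big[-2\,\delta\cdot HQ_tg+f\cdot g\big]\le\frac{C\nu}q\big(\|v\|^2+\mathbb E\|\delta\|_H^2\big).$$
Gronwall's inequality gives $\mathbb E\|\Phi v-v\|_H^2\le C\pi\|v\|^2/q$.

For $i$ to become blocked, removals of other units must lower $Q_t(i,i)$ by at least $q/2$. Markov's inequality gives
$$\mathbb P(i\in K)\le\frac{4\nu}{q^2}\int_0^1\mathbb E\sum_{j\ne i}Q_t(i,j)^2\,dt .$$
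The inner sum is at most one. Its sum over $i$ is at most $r$, because $I-Q_t$ on the remaining units has rank at most $r$ and norm at most one. Hence $\mathbb P(i\in K)\le8\pi/q^2$ and $\mathbb E|K|\le8\pi r/q^2$.

Rings after blocking do not affect removals, so they can be generated by separate independent clocks. Given the removal history, each unit in $K$ therefore belongs to $Y$ with probability at most $\pi$. Thus $\mathbb E|B|\le8\pi^2r/q^2$, and
$$\mathbb E\|1_Y\Phi v\|^2\le2\pi\big(\mathbb E\|1_Kv\|^2+\mathbb E\|\Phi v-v\|^2\big)\le C\pi^2\|v\|^2/q^2 .$$
Taking $C_1$ large completes the proof. ∎

**Lemma 4.** *Let $(Y_m,\Phi_m)$, $m_0\le m\le M$, be independent pairs from Lemma 3, with parameters $\varepsilon_m$. Put $\delta_m=\sum_{l\ge m}\sqrt{\varepsilon_l}$ and suppose that $\delta_{m_0}\le1$. For a unit vector $w$, the vector $f=\Phi_M\cdots\Phi_{m_0}w$ satisfies*
$$\mathbb E\|f-w\|_H^2\le C,\qquad \mathbb E\|1_{Y_m}f\|^2\le C\delta_m^4 .$$

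*Proof.* Applying $\Phi_l$ to an independent random vector multiplies its root-mean-square norm by at most $1+\sqrt{\varepsilon_l}$. Any partial product therefore multiplies it by at most $e$. Telescoping and Eq. (11) give the first bound.

Write $f=\Psi\Phi_mg$, where $g$ contains the earlier factors and $\Psi$ the later ones. The same telescoping gives $\mathbb E\|(\Psi-I)v\|^2\le e^2\delta_m^2\|v\|^2$ for fixed $v$. Now decompose
$$f=\Phi_mg+(\Psi-I)g+(\Psi-I)(\Phi_m-I)g.$$
On $Y_m$, the first term has mean square at most $C\varepsilon_m^2$. The second is independent of $Y_m$, so its restriction has mean square at most $C\varepsilon_m\delta_m^2$. The third has total mean square at most $C\varepsilon_m\delta_m^2$. Since $\varepsilon_m\le\delta_m^2$, the result follows. ∎

## Appendix E: Proof of Claim 1

Fix a unit vector $w$. We bound $\operatorname{Var}(w\cdot z)$.

Parts (a) and (b) share the following setup. Put $p_m=C_0e^{-2\beta m}$. Given levels $m_0\le m\le M$ and parameters $q_m,s_m$, let
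$$X=\{(i,m):Q_{ii}\ge q_m\}.$$
By Eq. (7), any random $J\subseteq X$ for which $(i,m)\in J$ implies $|z_i|\ge m$ is spread, with parameters $p_m$.

Lemma 2 couples $J$ to independent sets $Y_m$ with inclusion probabilities $\pi_m\le16s_mp_m$. Their law does not depend on the weights chosen in that lemma. Extend the coupling by sampling $x$ conditionally on $J$, and independently sampling each $\Phi_m$ conditionally on $Y_m$. Let $f$ be as in Lemma 4.

### Part (a)

Let $\zeta$ be a derivative of $z$ in a unit input direction. Equation (4) gives $\sum_j\zeta_j^2/R_j\le\kappa^{-2}$. Split $w\cdot\zeta=(w-f)\cdot\zeta+f\cdot\zeta$ and use Eq. (5). At almost every input, and for every vector $f$,
$$\|\nabla(w\cdot z)\|^2\le C\|w-f\|_H^2+C\sum_jR_jf_j^2. \tag{12}$$

Take $q_m=\min\{1,\kappa^2/(40a^2m)\}$ and $s_m=15m$. Then $\delta_m^2\le Cm^3e^{-2\beta m}$, uniformly in $M$. Choose a constant $m_0\ge1$ so that $p_{m_0}\le1/16$ and $\delta_{m_0}\le1$.

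Choose $M\ge m_0$ so that $\mathbb P(|z_j|\ge m)\le e^{-10m}$ for all $j$ and all $m>M$. This is possible because $|z_j|\le|x_j|+\sum_k|W_{jk}|$. No estimate below depends on $M$. Set
$$J=\{(i,m)\in X:\lfloor|z_i|\rfloor=m\},$$
and use choice (i) of Lemma 3 at every level.

We first show that the weights $c_j=\|f_j\|_{L^4}^2$ satisfy $\sum_jc_j\le C$. If $\mathbb E[D\mid G]=0$, then expanding the fourth power and using $4GD^3\le2G^2D^2+2D^4$ gives
$$\|G+D\|_{L^4}^2\le\|G\|_{L^4}^2+4\|D\|_{L^4}^2 .$$
Apply this successively to the summands defining $\Phi_m$. For $g$ independent of $\Phi_m$, we obtain
$$\sum_j\|(\Phi_mg)_j\|_{L^4}^2\le\big(1+4\sqrt{2\pi_m}/q_m\big)\sum_j\|g_j\|_{L^4}^2 .$$
The factor is at most $1+4\sqrt{\varepsilon_m}$. Hence $\sum_jc_j\le e^4$.

Use the weight $c_j$ for $(j,m)$ in Lemma 2. Put $Y_m=\varnothing$ for $m>M$, and let
$$E_{jm}=\{\lfloor|z_j|\rfloor=m,\ j\notin Y_m\}.$$
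For every $m\ge m_0$,
$$\sum_jc_j\,\mathbb P(E_{jm})\le Ce^{-10m}.$$
For the terms with $(j,m)\in X$, this follows from Lemma 2 and $2^{-15}<e^{-10}$. For those with $Q_{jj}<q_m$ it follows from Eq. (8), and for $m>M$ it follows from the choice of $M$. Two applications of Cauchy–Schwarz give
$$\sum_j\mathbb E[f_j^2\,1_{E_{jm}}]\le\sum_jc_j\,\mathbb P(E_{jm})^{1/2}\le Ce^{-5m}.$$

At level $m$ we have $R_j\le e^{2m+2}$. Lemma 4 therefore gives
$$\mathbb E\sum_jR_jf_j^2\le e^{2m_0}\,\mathbb E\|f\|^2+C\sum_{m\ge m_0}e^{2m}\big(m^6e^{-4\beta m}+e^{-5m}\big).$$
The series converges because $\beta>1/2$. Equation (12), Lemma 4 and the Poincaré inequality prove (a).

### Part (b)

Now $\beta\le1/2$. Put $L=\log N$. Take every $q_m$ equal to $q=c/L$, and every $s_m$ equal to $\lceil CL\rceil$. Then $\delta_m^2\le CL^3e^{-2\beta m}$. We can therefore choose $m_0\ge1$ with $p_{m_0}\le1/16$, $\delta_{m_0}\le1$ and $e^{2m_0}\le CL^C$. Set
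$$M=m_0+\Big\lceil\frac{\log r}{2+4\beta}\Big\rceil,\qquad J=\{(i,m)\in X:\min(\lfloor|z_i|\rfloor,M)=m\}.$$

Use unit weights in Lemma 2. By that lemma and Eq. (8), the constants in $q$ and $s_m$ can be chosen so that the following holds with probability at least $0.98$: every unit with $|z_i|\ge m_0$ lies in $Y_m$ for $m=\min(\lfloor|z_i|\rfloor,M)$.

Use choice (ii) of Lemma 3 at level $M$ and choice (i) below it. Since $M\le CL$, Lemma 4 gives
$$\mathbb E\Big[e^{2m_0}\|f\|^2+\sum_{m_0\le m<M}e^{2m+2}\|1_{Y_m}f\|^2\Big]\le CL^Ce^{(2-4\beta)M}\le CL^Cr^\theta .$$
On $Y_M$, the vector $f$ is supported in $B$. Hence
$$\mathbb E\sum_{j\in Y_M}|f_j|\le\big(\mathbb E|B|\;\mathbb E\|1_{Y_M}f\|^2\big)^{1/2}\le CL^C\sqrt r\,e^{-4\beta M}\le CL^Cr^{\theta/2}.$$

Let $\Gamma=CL^Cr^{\theta/2}$, with sufficiently large constants. By Markov's inequality and Eq. (7), with probability at least $3/4$ the input has $\|z\|_\infty\le CL$ and admits a vector $f$ with
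$$\|f-w\|_H\le\Gamma,\qquad\sum_{j:\,|z_j|<M}R_jf_j^2\le\Gamma^2,\qquad\sum_{j:\,|z_j|\ge M}|f_j|\le\Gamma. \tag{13}$$
Let $G$ be the set of these inputs that also satisfy $w\cdot z\le0$. By oddness, $\mathbb P(G)\ge1/4$.

Take any input $x'$ and any $x\in G$, and write $\Delta z=z'-z$. Equations (4) and (6) give
$$\sum_j\Delta z_j^2/R_j\le C(1+\|\Delta z\|_\infty)\|\Delta x\|^2,$$
where $R_j$ is evaluated at $x$. Combining this with Eqs. (5) and (13),
$$w\cdot z'\le(w-f)\cdot\Delta z+f\cdot\Delta z\le C\Gamma(1+\|\Delta z\|_\infty)(1+\|\Delta x\|).$$
Optimizing over $x\in G$ yields
$$(w\cdot z')_+\le C\Gamma\,(L+\|z'\|_\infty)\big(1+\operatorname{dist}(x',G)\big).$$
For Gaussian $x'$, the last two factors have $L^4$ norms at most $CL$ and $C$, by Eq. (7) and concentration. Since $w\cdot z'$ is symmetric, its variance is at most $C\Gamma^2L^2$. This proves (b).

### Part (c) and the total variance

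Let $\Pi$ be the orthogonal projector onto the column space of $A$. Write $z=u+v$, where $u=x+W_1y$ and $v=W_0y=\Pi v$. The map $x\mapsto u$ is odd and $C$-Lipschitz. Concentration in each of at most $r$ orthonormal directions gives $\mathbb E\|\Pi\tanh u\|^4\le Cr^2$. Since $v\cdot y=-y\cdot Ay\le0$,
$$\sum_iv_i(\tanh z_i-\tanh u_i)\le\|v\|\,\|\Pi\tanh u\|. \tag{14}$$
Each summand is nonnegative.

Call $i$ *exceptional at $t$* if $|u_i|>\sqrt t$ or $|z_i|>t$. This has probability at most $Ce^{-ct}$. Let $t_*$ be the least positive integer at which the exceptional units satisfy $\sum\Pi_{ii}\le1/2$. Markov's inequality gives $\mathbb P(t_*>t)\le Cre^{-ct}$.

Because $v_i^2\le\Pi_{ii}\|v\|^2$, the units that are not exceptional at $t_*$ carry at least half of $\|v\|^2$. Apply Eq. (6) to them and use Eq. (14). This gives
$$\|v\|\le Ct_*e^{2\sqrt{t_*}}\,\|\Pi\tanh u\|.$$
By Cauchy–Schwarz, $\mathbb E\|v\|^2\le Cr\exp(C\sqrt{\log r})$. Since $\operatorname{Var}(w\cdot u)\le C$, part (c) follows.

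Finally, $(I-\Pi)x=(I-\Pi)(z-W_1y)$ has norm at most $(1+b)\|z\|$. Squaring and taking expectations gives the bound on $\sum_k\lambda_k$. ∎

## Appendix F: Proofs of Claims 2 and 3

### The strong-coupling limit

Use the subspace $F$ of Eq. (2). For a large integer $T$, set
$$\alpha=T^{-1/2},\qquad d=\lceil2T^2/\kappa\rceil,\qquad\gamma=e^{2T}/8 .$$
We choose $n$ below. The block has $n(d+2)+1$ units, and $\Pi$ has rank $n(d+1)$. Extend $\Pi$ by zero to any additional units.

Let $g(s)=\operatorname{artanh}s-(1-\kappa)s$. This function is odd and increasing, and $g(s)\le\kappa s+s^3$ on $[0,1/2]$. The steady state satisfies $g(y)+\sigma\Pi y=x$. On the block, $y$ therefore minimizes the strictly convex function
$$\sum_i\int_0^{y_i}g(s)\,ds-x\cdot y+\frac\sigma2\|\Pi y\|^2$$
over the cube $|y_i|\le1$.

As $\sigma\to\infty$, compactness shows that $y$ converges to the unique minimizer on $F$. That minimizer is interior, because $g$ diverges at $\pm1$ and scaling toward zero preserves $F$. Hence $z$ converges pointwise. Its covariance also converges, since Eq. (7) is uniform in $\sigma$.

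In the limit, differentiating with respect to $u_k$ and $h$ gives
$$g(u_k+h)+g(u_k-h)+d\alpha\,g(\alpha u_k)=X_k, \tag{15}$$
$$\sum_k[g(u_k+h)-g(u_k-h)]+\gamma\,g(\gamma h)=X_0, \tag{16}$$
where
$$X_k=x_{k,+}+x_{k,-}+\alpha\sum_jx_{k,j},\qquad X_0=\sum_k(x_{k,+}-x_{k,-})+\gamma x_0 .$$
These variables are independent centered Gaussians, with variances $a^2(2+d\alpha^2)$ and $a^2(2n+\gamma^2)$.

### The leading component

Call motif $k$ *excited* if
$$|X_k|\ge2T+d\alpha^2(\kappa+\alpha^2).$$
This threshold is $4T+O(1)$, and $\operatorname{Var}X_k=2T/\beta+O(1)$. The probability of excitation is therefore $p\asymp T^{-1/2}e^{-4\beta T}$. Set $n=\lceil2\gamma/p\rceil$.

The left side of Eq. (15) is odd and increasing in $u_k$, so $u_k$ has the sign of $X_k$. Its last term has magnitude at most $d\alpha^2(\kappa+\alpha^2)$. Also,
$$z_{k,+}+z_{k,-}=g(u_k+h)+g(u_k-h)+2(1-\kappa)u_k .$$
An excited motif thus has $|z_{k,+}+z_{k,-}|\ge2T$.

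Put $D_k=z_{k,+}-z_{k,-}$ and $D=\sum_kD_k$. Every $D_k$ has the sign of $h$. For an excited motif,
$$|\sinh D_k|=2|h|\cosh z_{k,+}\cosh z_{k,-}\ge4\gamma|h|.$$

Suppose that at least $\gamma$ motifs are excited and that $|X_0|\ge2\gamma$. There are two cases.

- If $\gamma|h|\ge1/2$, each excited motif has $|D_k|\ge1$. Hence $|D|\ge\gamma$.
- If $\gamma|h|<1/2$, then $|g(\gamma h)|<1$, so the sum in Eq. (16) has magnitude at least $\gamma$. That sum has the sign of $h$, and $D$ equals it plus $2n(1-\kappa)h$. Again $|D|\ge\gamma$.

By independence and Chebyshev's inequality, it follows that
$$\mathbb P(|D|\ge\gamma)\ge c_0, \tag{17}$$
where $c_0>0$ depends only on $a$. The readout defining $D$ has squared norm $2n$, and $\mathbb ED=0$. Therefore
$$\lambda_1\ge\frac{c_0\gamma^2}{2n}\ge c\,T^{-1/2}e^{(2-4\beta)T}.$$

The rank is $n(d+1)\asymp T^{5/2}e^{(2+4\beta)T}$. Choose the largest $T$ for which it is at most $r$. The rank is then at least $cr$, the block has at most $2r$ units, and $T\asymp\log r$. Hence
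$$\lambda_1\ge c\,r^\theta\,T^{-(1+5\theta)/2}\ge c\,r^\theta/(\log r)^3 .$$
By convergence of the covariance, this also holds for all sufficiently large finite $\sigma$, after reducing $c$.

### The remaining components

The network and the input law are invariant under permutations of the motifs. For each $k$, they are also invariant under the reflection
$$(z_{k,+},\,z_{k,-},\,z_{k,j})\mapsto(-z_{k,-},\,-z_{k,+},\,-z_{k,j}).$$
The covariance commutes with all these maps. By Eq. (7), each coordinate has variance at most $C$. We can therefore split the space into the following orthogonal invariant subspaces.

1. The $-1$ eigenspace of each reflection lies within one motif. Its eigenvalues are at most $C(d+2)$.
2. On the zero-sum combinations of the vectors $\mathbf e_{k,+}-\mathbf e_{k,-}$, the covariance is the scalar $\operatorname{Var}(D_1-D_2)/4\le C$.
3. The units outside the block are independent, with variances at most $C$.
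4. The remaining subspace is the plane spanned by $\sum_k(\mathbf e_{k,+}-\mathbf e_{k,-})$ and $\mathbf e_0$. Its smaller eigenvalue is at most $\operatorname{Var}z_0\le C$.

Thus $\lambda_2\le Cd\le C(\log r)^2$, which proves Claim 2. ∎

### Adding random connectivity

Take $\kappa=1$ in the construction, and let $S$ be its fixed block of units. Write $\zeta_\sigma$ for the response map of the isolated block and $\zeta_\infty$ for its limit.

Shifting a centered Gaussian variable $X$ can only increase $\mathbb P(|X|\ge t)$. Equation (17) therefore holds for $\zeta_\infty(x_S+\xi)$, for every deterministic $\xi$. It then holds for every random $\xi$ independent of $x_S$.

Now let $W_1=\rho Z/\sqrt N$. In this subsection $C$ may depend on $\rho$. For $s\in[-1,1]^S$, let $y^s$ be the steady rates of the other units when $y_S$ is held at $s$. It depends neither on $x_S$ nor on the rows of $W_1$ indexed by $S$. With probability tending to one, Eq. (4) shows that $y^s$ is $C$-Lipschitz in $s$ and in $x_{S^c}$.

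For each fixed $s$, the entries of $(W_1)_{S,S^c}(y^s-y^0)$ are then conditionally centered Gaussians with variance $O(1/N)$. A finite net and the Lipschitz bound show that they tend to zero in probability, uniformly in $s$. Also, $(W_1)_{S,S}\to0$ in probability. For fixed $\sigma$ the map $\zeta_\sigma$ is Lipschitz, so
$$z_S-\zeta_\sigma(x_S+\xi)\to0\ \text{ in probability},\qquad \xi=(W_1)_{S,S^c}\,y^0 . \tag{18}$$

Given $W_1$, the vector $\xi$ is independent of $x_S$. Oddness and the Poincaré inequality give $\mathbb E_x\|\xi\|^2\le C|S|$, with probability tending to one. The laws of $x_S+\xi$ thus have uniformly bounded densities and second moments. Consequently, $\zeta_\sigma\to\zeta_\infty$ in probability uniformly over these laws.

Fix $\sigma$ sufficiently large. Equations (17) and (18) then imply that $\mathbb P_x(|D|\ge\gamma/2)\ge c_0/2$, with probability tending to one over $W_1$. Since $\mathbb E_xD=0$, we obtain $\lambda_1\ge c_0\gamma^2/(16n)$. This proves Claim 3. ∎
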